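# How many fees are enough? Worst-case guarantees for transparent shipment pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Mohring, Drent, Adan, and van Jaarsveld observe numerically that two same-day shipment fees and a cutoff point nearly match the optimal time-dependent fee schedule. We ask how much a schedule with $k$ fees can lose in the worst case. We use their model, with stationary Poisson demand, i.i.d. processing capacity, uniform valuations, and fees chosen from an interval. Performance is the profit gained over not offering same-day shipment.

**Methodology/results:** In every instance, $k$ fees and a cutoff point earn at least the fraction $\cos^2(\pi/(4k+2))$ of the optimal gain, less $4/3$ of the best gain from offering same-day shipment in the first period alone. When this one-period gain is negligible relative to the optimum, the worst-case fraction is exactly $3/4$ for one fee and lies between 90.4% and 91.8% for two. Without that condition, one fee earns at least half of the optimal gain, and the worst-case relative loss with $k$ fees has exact order $1/k^2$. The proofs rest on a new comparison of marginal backorder costs before and after a period is deleted from the schedule.

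**Managerial implications:** In this model, a target share of the optimal gain can be secured with a number of fees that does not depend on utilization, capacity distribution, lateness penalty, or cycle length. This fails if the capacity distribution varies over the day.

## 1. Introduction

An online retailer that ships at a daily deadline has good reason to raise its same-day fee as the deadline approaches. Early orders can use any spare capacity of the day, whereas late orders have few chances to be processed in time. A fee that changes every few minutes, however, is hard to display and to remember. Retailers therefore prefer to post one or two fees and a cutoff point.

Mohring et al. (2023), henceforth MDAJ, model this trade-off with a periodic Markov chain. In their six test instances, each with eight periods per day, the best two-level policy comes within about 0.7% of the optimal profit. They give no bound for other instances. Such a bound is not automatic. Optimal fees are monotone, but a monotone schedule can vary on many time scales. Moreover, rounding a schedule moves demand between periods, which can be very expensive when lateness is heavily penalized. This leads to three questions:

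1. *Guarantee:* What share of the optimal gain do $k$ fees always secure?
2. *Worst case:* Which fulfillment centers make simple schedules perform worst?
3. *Scope:* Which feature of the model is responsible for the guarantee?

We answer these questions in the stationary model of MDAJ. Let $\Gamma^*$ be the optimal gain from offering same-day shipment, $\Gamma_k$ the best gain with $k$ fees and a cutoff point, and $W$ the best gain from offering it in the first period alone. We prove

$$\Gamma_k\ \ge\ \cos^2\!\Big(\frac{\pi}{4k+2}\Big)\Gamma^*-\frac43W .$$

The coefficient is $3/4$ for $k=1$, which is best possible. For $k=2$ it exceeds $0.904$ and cannot be raised to $0.918$. We also prove two bounds with no additive term: $\Gamma_1\ge\Gamma^*/2$ and $\Gamma_{2k}\ge\cos(\pi/(2k+1))\Gamma^*$.

The main idea is to take a schedule apart by deleting its periods one at a time. With increasing fees and stationary capacity, a deletion never increases the step in marginal cost at a surviving period. We may therefore delete the most expensive steps first. This gives a lower bound on the gain of a schedule in terms of the same marginal costs that bound its distance from optimality.

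We discuss related work in §2 and state the model in §3. In §4, we present the guarantees and worst-case instances, and §5 concludes.

## 2. Literature review

Our work relates to time-dependent shipment pricing, to guarantees for simple prices, and to convexity in queues.

### 2.1. Time-dependent shipment pricing

The closest work is MDAJ, whose structural results concern monotonicity of optimal fees and supermodularity of profit in cumulative demand. Our proofs do not use these results. Banerjee et al. (2025) optimize single and two-level same-day prices in a delivery model with a shared fleet. To our knowledge, no worst-case comparison of such schemes with an unrestricted time-dependent schedule has been given.

### 2.2. Guarantees for simple prices

Besbes et al. (2022) and Bergquist and Elmachtoub (2023) compare static with state-dependent prices in loss systems and queues. Those systems have no recurring deadline.

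Closer to our question is the literature on time-of-day tolls in the bottleneck model. Laih (1994) shows that $k$ toll steps remove the fraction $k/(k+1)$ of queueing delay. Jalota et al. (2026) show that a static toll earns at least half of the optimal revenue. These analyses use explicit equilibria. In our setting, no explicit optimal schedule is available.

Losses of order $1/k^2$ are familiar from priority service (Wilson 1989) and from the quantization approach to finite menus (Bergemann et al. 2021). We borrow the quantization viewpoint. The new difficulty is to obtain a relative bound that is uniform over instances when all periods interact through a queue. Uniform rates can be slower in other problems: Jin and Li (2026) find order $1/k$ for coarse price discrimination.

### 2.3. Convexity in queues

Convexity of backlog in an arrival schedule is known from multimodularity (Hajek 1985, Zacharias and Yunes 2020). Lemma 1 is a version of this fact, and we include a short proof. The factorization of the probability that a random walk peaks at a given time is classical (Feller 1971, Ch. XII). Our contribution is the deletion bound derived from it and the resulting guarantees.

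## 3. Model

### 3.1. Problem description

**Order fulfillment process.** An operating cycle has periods $\tau=0,\dots,T-1$ and ends with a deadline. Demands per period are i.i.d. Poisson with mean $\lambda>0$. Capacities $K_\tau$ are i.i.d. on $\mathbb N_0$, independent of demand, with $\mathbb E[K]>\lambda$. Express orders are due at the next deadline and regular orders one cycle later. Express orders and backlog from earlier cycles have priority. Each order that is late at a deadline costs $\beta>0$.

**Shipment policy and customer choice.** Express valuations are uniform on $[U_{\min},U_{\max}]$, where $0\le U_{\min}<U_{\max}$. A policy sets a fee $f_\tau$ in this interval for each period up to a cutoff point. Customers choose express shipment if it is offered and their valuation exceeds the fee. All others choose regular shipment.

We choose the monetary unit so that $U_{\max}-U_{\min}=\lambda$. The express orders $E_\tau$ are then Poisson with mean $x_\tau=U_{\max}-f_\tau$ up to the cutoff point, and $x_\tau=0$ afterwards. We identify a policy with its *profile* $x\in[0,\lambda]^T$. Increasing fees correspond to a decreasing profile.

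### 3.2. Performance measures

**Backorders.** All orders from earlier cycles are due by the current deadline. We therefore set $x_\tau=\lambda$ for $\tau<0$ and let $E_\tau$ denote total demand in those periods. Unrolling the backlog recursion gives the steady-state backorders

$$B=\max_{j\le T}S_j,\qquad S_j=\sum_{i=j}^{T-1}(E_i-K_i),\qquad S_T=0. \tag{1}$$

Since $\mathbb E[K]>\lambda$, the mean $b(x)=\mathbb E[B]$ is finite, and a smallest maximizer $J$ in (1) exists almost surely.

**Gain.** Profit includes the penalty $\beta b(0)$, which no policy can avoid, and may be negative. We therefore measure the *gain* over not offering express shipment:

$$\Gamma(x)=\sum_{\tau=0}^{T-1}x_\tau(U_{\max}-x_\tau)-\beta\,[b(x)-b(0)].$$

**Definition 1 (Benchmarks).** Let $\Gamma^*=\max_x\Gamma(x)$. Let $\Gamma_k$ be the maximum gain over *$k$-level policies*, which divide the periods up to the cutoff point into at most $k$ intervals of constant fee. Let $W=\max_u\Gamma(u,0,\dots,0)$.

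Thus $\Gamma_1$ corresponds to the constant cutoff point policies of MDAJ, and $\Gamma_2$ also allows their two-level policies. The quantity $W$ is at most $1/T$ of the maximum fee revenue per cycle.

## 4. Structural properties and performance guarantees

We first study marginal values and then derive the guarantees. All proofs are in Appendix B. Define

$$V(x)=\Gamma(x)+\sum_\tau x_\tau^2,\qquad z_\tau(x)=\frac12\frac{\partial V}{\partial x_\tau}(x),\qquad \omega_\tau(x)=z_{\tau-1}(x)-z_\tau(x)\quad(\tau\ge1).$$

We call $z_\tau$ the *marginal value* and $\omega_\tau$ the *drop* at period $\tau$. Note that $V(0)=0$.

**Lemma 1 (Marginal values).**
1. $V$ is concave and twice continuously differentiable, and $2z_\tau=U_{\max}-\beta\,\mathbb P(J\le\tau)$.
2. $z_\tau(x)$ is nonincreasing in $\tau$ and in every coordinate of $x$.
3. If $\tau\ge1$ and $x_\tau>0$, then $\omega_\tau(x)>0$.

### 4.1. Deleting periods

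To *delete* period $s$ from a profile, we remove $x_s$, move the later entries one period earlier, and append a zero.

**Lemma 2 (Effect of a deletion).** Let $x$ be nonincreasing, and obtain $x'$ by deleting period $s$. Then $z_0(x')\ge z_0(x)$, and

$$\omega_\tau(x')\le\omega_\tau(x)\quad(1\le\tau<s),\qquad \omega_\tau(x')\le\omega_{\tau+1}(x)\quad(\max\{s,1\}\le\tau\le T-2).$$

The drop at a period is proportional to the probability that the final busy stretch of the cycle starts there. After a deletion, a surviving period has heavier demand behind it, and lighter demand or more time ahead of it. Both changes make this event less likely. Repeated deletion gives our main tool.

**Proposition 1 (Deletion bound).** Let $y$ be nonincreasing and $\sigma\le z_0(y)$. Put $\bar z_\tau=\min\{z_\tau(y),\sigma\}$ and $\delta_\tau=\bar z_{\tau-1}-\bar z_\tau$. For $A\subseteq\{1,\dots,T-1\}$, obtain $y^A$ by deleting all periods outside $A\cup\{0\}$. For every total order $\preceq$ on $A$,

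$$V(y^A)\ \ge\ 2\sigma\sum_{\tau\in A\cup\{0\}}y_\tau-2\sum_{\substack{s,\tau\in A\\ s\preceq\tau}}\delta_\tau\min\{y_s,y_\tau\}. \tag{2}$$

### 4.2. A ladder of fees

Fix $k\ge1$, and let $\alpha=\pi/(4k+2)$ and $\varepsilon=\tan^2\alpha$.

**Definition 2 (Ladder).** The ladder of scale $\sigma$ has *levels* $h_j$ and *thresholds* $\theta_j$ given by

$$h_j=\sigma(1-\cos2j\alpha),\qquad \theta_j=\sigma\Big(1-\frac{\cos(2j+1)\alpha}{\cos\alpha}\Big),\qquad j=0,\dots,k.$$

Let $\psi(u)=\max_{0\le j<k}(2\theta_ju-\theta_j^2)$.

We have $h_0=\theta_0=0$ and $\theta_k=\sigma$. For $j\ge1$, the addition formulas show that $h_j$ is the midpoint of $[\theta_{j-1},\theta_j]$. The width $d_j$ of this interval satisfies

$$d_j=2\sigma\tan\alpha\,\sin2j\alpha,\qquad d_j^2/4=\varepsilon h_j(2\sigma-h_j). \tag{3}$$

In particular, $\psi(u)=u^2-(u-\theta_{j-1})^2$ on $[h_{j-1},h_j]$.

The next lemma provides a profile whose rates are its own marginal values, rounded to the ladder.

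**Lemma 3 (Ladder profile).** Suppose $\Gamma^*>0$. There are $\sigma>0$ and a nonincreasing profile $y$ with $\sigma\le z_0(y)$ and $y_0=h_k$ that have the following properties, where $\bar z_\tau=\min\{z_\tau(y),\sigma\}$.

1. Each $y_\tau$ maximizes $2\bar z_\tau u-\psi(u)$ over $u\in[0,h_k]$.
2. On *block* $j$, defined as $\{\tau:h_{j-1}<y_\tau\le h_j\}$, we have $\theta_{j-1}\le\bar z_\tau\le\theta_j$. At most one period of the block has $y_\tau<h_j$. This *transition period* has $\bar z_\tau=\theta_{j-1}$.
3. $\Gamma^*\le\Gamma(y)+\sum_{\tau:y_\tau>0}(\bar z_\tau-y_\tau)^2$.

### 4.3. Performance guarantees

Lemma 3 bounds what the ladder profile loses, and Proposition 1 bounds what it earns. Comparing the two gives the main result.

**Theorem 1 (Guarantee for $k$ fees).** For every instance of §3 and every $k\ge1$,

$$\Gamma_k\ \ge\ \cos^2\!\Big(\frac{\pi}{4k+2}\Big)\Gamma^*-\frac43W .$$

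The additive term comes from the discreteness of time. It matters when a few periods generate most of the gain. The following bounds also cover that case.

**Theorem 2 (Guarantees with no additive term).** For every instance of §3:
1. $\Gamma_{2k}\ge\cos(\pi/(2k+1))\,\Gamma^*$ for every $k\ge1$.
2. $\Gamma_1\ge\Gamma^*/2$.

If fee changes and the cutoff point may fall inside a period, with customers arriving at a constant rate, then $k$ fees suffice in part 1. Two such fees always earn at least $\cos(\pi/5)>80.9\%$ of $\Gamma^*$. All these guarantees are achieved by policies with nondecreasing fees.

### 4.4. Worst-case instances

Our bad instances have rare capacity drops and a large penalty. Together, these act as hard limits on the express volume that may arrive after each point in time. For $y\in[0,2]^T$, put $r(y)=\sum_\tau y_\tau(2-y_\tau)$.

**Lemma 4 (Rare capacity drops).** Let $x\in[0,1]^T$ be nonincreasing. Let $H(x)$ consist of all $y\in[0,2]^T$ with $\sum_{i\ge\tau}y_i\le\sum_{i\ge\tau}x_i$ for every $\tau$. There is a sequence of instances with $U_{\min}=0$, $U_{\max}=\lambda=2n$, and $n\to\infty$, along which

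$$W\le n^2,\qquad \liminf\frac{\Gamma^*}{n^2}\ge r(x),\qquad \limsup\,\max_{y\in Y}\frac{\Gamma(ny)}{n^2}\le\max_{y\in Y\cap H(x)}r(y)$$

for every compact $Y\subseteq[0,2]^T$ containing $0$.

We define the worst-case share when the one-period gain is negligible by

$$\gamma_k=\lim_{\eta\downarrow0}\ \inf\{\Gamma_k/\Gamma^*:\ \Gamma^*>0,\ W\le\eta\Gamma^*\},$$

where the infimum is over instances of §3.

**Theorem 3 (Worst-case shares).** We have $\gamma_1=3/4$ and $(5+\sqrt5)/8\le\gamma_2\le233/254$. For every $k$,

$$\cos^2\frac{\pi}{4k+2}\ \le\ \gamma_k\ \le\ \frac{2k+1}{\pi}\sin\frac{\pi}{2k+1}.$$

| Number of fees $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound on $\gamma_k$ | 75% | 90.4% | 95.0% | 96.9% |
| Upper bound on $\gamma_k$ | 75% | 91.8% | 96.7% | 98.0% |

By Theorems 2 and 3, the supremum of $1-\Gamma_k/\Gamma^*$ over all instances with $\Gamma^*>0$ is $\Theta(1/k^2)$. For a single fee, both the cutoff point and an additive term in Theorem 1 are needed.

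**Proposition 2 (Limits of a single fee).**
1. The best constant fee without a cutoff point can earn an arbitrarily small share of $\Gamma^*$.
2. The infimum of $\Gamma_1/\Gamma^*$ over all instances with $\Gamma^*>0$ is at most $1/(3-\sqrt2)<0.631$.

## 5. Concluding remarks

With stationary demand and capacity and uniform valuations, the good performance of short fee schedules holds across all instances. When the one-period gain is negligible, a second fee reduces the worst-case loss from 25% to less than 10%.

The guarantees compare transparent schedules with each other and do not address load-dependent pricing. We have not determined $\gamma_k$ exactly for $k\ge2$. The single-fee constant over all instances is also open, and lies between $1/2$ and $0.631$.

# Online companion

## Appendix A. Time-dependent processing capacity

MDAJ note that their analytical results extend to time-dependent capacity. Our guarantees do not.

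**Proposition 3 (No uniform guarantee).** Suppose the distribution of $K_\tau$ may depend on $\tau$. For every $T\ge2$ and $k\ge1$, there is a stable instance with $\Gamma_k/\Gamma^*\le4k/\ln T$.

*Proof.* Take $U_{\min}=0$ and $U_{\max}=\lambda=\beta=2$. Put $c_\tau=1-(\tau+1)^{-1/2}$ for $\tau<T$, and $c_T=1$. Independently across periods, let $K_\tau=0$ with probability $c_\tau/c_{\tau+1}$, and $K_\tau=M$ otherwise. Since $K_0=M$, the system is stable for $M>2T$.

Periods $\tau,\dots,T-1$ all have zero capacity with probability $c_\tau$. Hence $b(x)-\sum c_\tau x_\tau$ lies between zero and the mean total backlog left after the last period with capacity $M$. This mean does not depend on $x$, and it tends to zero as $M\to\infty$ by dominated convergence. Thus, uniformly in $x$,

$$\Gamma(x)\to\sum_\tau\Big(\frac{2x_\tau}{\sqrt{\tau+1}}-x_\tau^2\Big).$$

The maximum of the limit is $\sum_\tau1/(\tau+1)>\ln T$. A common rate on a set $A$ of periods contributes at most $\big(\sum_{\tau\in A}(\tau+1)^{-1/2}\big)^2/|A|\le4$. Taking $M$ large proves the claim. ∎

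## Appendix B. Proofs

### B.1. Marginal values and deletions (Lemmas 1–2, Proposition 1)

**Proof of Lemma 1.**

*Parts (1) and (2).* If $E$ is Poisson with mean $u$ and $F$ has bounded increments, then $\frac{d}{du}\mathbb E F(E)=\mathbb E[F(E+1)-F(E)]$. Derivatives of $b$ are therefore expected differences of $B$.

Put $I_\tau=B-\max_{j\le\tau}S_j$. This is a nonnegative integer, nonincreasing in $\tau$. One extra order at $\tau$ raises $B$ by $\mathbf 1\{I_\tau=0\}=\mathbf 1\{J\le\tau\}$. This gives the formula for $z_\tau$ and its monotonicity in $\tau$.

Two extra orders at $s\le\tau$ raise $B$ by $\max\{2-I_s,1-I_\tau,0\}$. Checking the cases $I_s=0$, $I_s=1$, and $I_s\ge2$ shows that the second difference is $\mathbf 1\{I_s=1\}\mathbf 1\{I_\tau=1\}$. Hence

$$\frac{\partial^2b}{\partial x_s\partial x_\tau}=\mathbb P(I_s=1,\ I_\tau=1).$$

This is a Gram matrix with nonnegative entries, continuous in $x$. The remaining claims follow.

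*Part (3).* Write $\xi_i=E_i-K_i$. By independence,

$$\frac{2\omega_\tau}{\beta}=\mathbb P(J=\tau)=\mathbb P\Big(\sum_{i=j}^{\tau-1}\xi_i<0\ \ \forall j<\tau\Big)\;\mathbb P\Big(\sum_{i=\tau}^{j}\xi_i\ge0\ \ \forall\,\tau\le j<T\Big). \tag{4}$$

The first factor is nonincreasing in the rates before $\tau$. It is positive even if they all equal $\lambda$, because a random walk with negative drift stays negative with positive probability. The second factor is nondecreasing in the rates from $\tau$ onward. It is positive if $x_\tau>0$, because $E_\tau$ is then unbounded. ∎

**Proof of Lemma 2.** Since $x$ is nonincreasing, $x'\le x$. Lemma 1 gives $z_0(x')\ge z_0(x)$. For $\tau<s$, the first factor in (4) is unchanged and the second does not increase.

For $\tau\ge s$, compare period $\tau$ of $x'$ with period $\tau+1$ of $x$. Because capacities are i.i.d., each factor in (4) depends only on the sequence of rates seen from the period.

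For $m\ge1$, the rate $x'_{\tau-m}$ equals $x_{\tau+1-m}$ if $\tau-m\ge s$. Otherwise it equals $x_{\tau-m}\ge x_{\tau+1-m}$. This includes negative indices, where the rate is $\lambda$. So the first factor does not increase.

The rates of $x'$ from $\tau$ onward are those of $x$ from $\tau+1$ onward, followed by one more period. That period adds a constraint to the event, so the second factor does not increase. ∎

**Proof of Proposition 1.** Let $x'$ arise from a nonincreasing $x$ by deleting $s$. Then $\sum_{i\ge\tau}(x_i-x'_i)=\min\{x_s,x_\tau\}$. Concavity and summation by parts give

$$V(x)-V(x')\ge2\sum_\tau z_\tau(x)(x_\tau-x'_\tau)=2z_0(x)x_s-2\sum_{\tau\ge1}\omega_\tau(x)\min\{x_s,x_\tau\}.$$

Start from $y^A$, delete the periods of $A$ in the order $\preceq$, and delete period $0$ last. By Lemma 2, every profile encountered has initial marginal value at least $z_0(y)$. Also, a surviving period with original label $\tau\ge1$ has drop at most $\omega_\tau(y)$. Appended zeros contribute nothing. Summing over the deletions gives (2) with $z_0(y)$ and $\omega_\tau(y)$ in place of $\sigma$ and $\delta_\tau$.

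The numbers $\omega_\tau(y)-\delta_\tau$ are nonnegative and sum to at most $z_0(y)-\sigma$. For each $\tau$, we have $\sum_{s\preceq\tau}\min\{y_s,y_\tau\}\le\sum_{s\in A\cup\{0\}}y_s$. Passing to $\sigma$ and $\delta_\tau$ therefore only weakens the bound. ∎

### B.2. Properties of the ladder

**Proof of Lemma 3.** For a profile $x$, set

$$\sigma(x)=\min\{z_0(x)^+,\ \lambda/(1-\sin\alpha)\}.$$

The ladder of this scale has $h_k=\sigma(x)(1-\sin\alpha)\le\lambda$. Let $Q_\sigma(z)$ be the set of maximizers of $2zu-\psi(u)$ on $[0,h_k]$. Map each nonincreasing profile $x$ to the set of nonincreasing profiles $y$ with $y_\tau\in Q_{\sigma(x)}(z_\tau(x))$ for all $\tau$.

This set is convex. It is nonempty because $\max Q_\sigma(z)$ is nondecreasing in $z$. The correspondence has a closed graph by the maximum theorem. Kakutani's theorem gives a fixed point $y$, and we put $\sigma=\sigma(y)$.

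If $\sigma=0$, then $y=0$ and all $z_\tau(0)\le0$. Concavity would give $\Gamma^*=0$. So $0<\sigma\le z_0(y)$.

*Parts (1) and (2).* The slope of $\psi$ on $[h_{j-1},h_j]$ is $2\theta_{j-1}$. Thus $Q_\sigma(z)=\{h_k\}$ for $z\ge\sigma$, which gives $y_0=h_k$ and part (1). The same slopes give the stated values of $\bar z_\tau$ on each block. Two transition periods in one block would have equal marginal values, contrary to Lemma 1(3).

*Part (3).* Write $z_\tau=z_\tau(y)$. By concavity, every profile $x$ satisfies

$$\Gamma(x)-\Gamma(y)\le\sum_\tau\big[(z_\tau-y_\tau)^2-(z_\tau-x_\tau)^2\big].$$

If $y_\tau=0$, then $z_\tau\le0$ and the summand is nonpositive. If $z_\tau>\sigma$, then $\sigma<z_0$, so $y_\tau=h_k=\lambda<z_\tau$ and the summand is again nonpositive. In all other periods, $z_\tau=\bar z_\tau$. ∎

We need two elementary inequalities.

**Lemma 5 (One block).** Let $\theta^+\ge a_0\ge\dots\ge a_n\ge\theta^-$ and $d=\theta^+-\theta^-$. Put $\ell(v)=\#\{i\ge1:a_{i-1}-a_i>v\}$. Then

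$$\sum_{i=0}^n(a_i-\theta^-)(\theta^+-a_i)\ \ge\ \frac d6\int_0^\infty\ell(v)^2\,dv-\frac{d^2}{6}.$$

*Proof.* Let $d'=a_0-a_n=\int\ell\le d$. We may assume $d'>0$. Put $\mu_i=(a_i-a_n)/d'$. Since $uv/(u+v)$ is nondecreasing in both arguments, the $i$th summand is at least $dd'\mu_i(1-\mu_i)$.

Where $\ell(v)>0$, define $\mu_i(v)=\#\{m>i:a_{m-1}-a_m>v\}/\ell(v)$. Then $\mu_i$ is the mean of $\mu_i(v)$ under the probability density $\ell(v)/d'$. As $i$ varies, $\mu_i(v)$ takes each of the values $0,1/\ell,\dots,1$, where $\ell=\ell(v)$. Hence

$$\sum_i\mu_i(v)(1-\mu_i(v))\ge\frac{\ell^2-1}{6\ell}\ge\frac{\ell-1}{6}.$$

By Jensen's inequality, the sum in the lemma is at least $\frac d6\int\ell(\ell-1)$. Finally, use $\int\ell\le d$. ∎

**Lemma 6 (Interaction between blocks).** For $j=1,\dots,k$, the sum $R_j=\sum_{i=1}^k\min\{h_i,h_j\}$ satisfies $\varepsilon R_j\le d_j/6$.

*Proof.* Take $\sigma=1$ and $R_0=0$. By (3), we must show $R_j/\sin2j\alpha\le1/(3\tan\alpha)$. With $m=k-j+1$,

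$$\frac{R_j-R_{j-1}}{\sin2j\alpha-\sin(2j-2)\alpha}=m\tan(2j-1)\alpha=m\cot2m\alpha .$$

The denominators are positive. The ratio increases with $j$, because $t\cot t$ decreases on $(0,\pi/2)$. So $R_j/\sin2j\alpha$ increases with $j$, and it suffices to check $j=k$.

Summing the cosines gives $R_k=\pi/(4\alpha)-1/(2\sin\alpha)$, and $\sin2k\alpha=\cos\alpha$. The claim becomes

$$3\Big(\frac{\pi\sin\alpha}{4\alpha}-\frac12\Big)\le\cos^2\alpha .$$

For $k=1$, both sides equal $3/4$. For $k\ge2$, the left side is below $3(\pi/4-1/2)<0.86$ and the right side exceeds $0.9$. ∎

### B.3. Performance guarantees (Theorems 1–2)

Both theorems are immediate if $\Gamma^*=0$. Otherwise, take $y$, $\sigma$, and $\bar z$ from Lemma 3, and let $\delta_\tau=\bar z_{\tau-1}-\bar z_\tau\ge0$. Since $\bar z_\tau\ge0$ wherever $y_\tau>0$,

$$\sum_{\tau\ge1:\,y_\tau>0}\delta_\tau\le\sigma. \tag{5}$$

**Proof of Theorem 1.** We bound the loss of $y$, then bound its gain, and finally remove its transition periods.

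*Step 1: Loss.* For $\tau$ in block $j$, put $e_\tau=(\bar z_\tau-\theta_{j-1})(\theta_j-\bar z_\tau)$. We claim

$$(\bar z_\tau-y_\tau)^2\le\varepsilon y_\tau(2\sigma-y_\tau)-e_\tau .$$

If $y_\tau=h_j$, this is an equality by (3). In a transition period, $e_\tau=0$. The convex function $u\mapsto(\theta_{j-1}-u)^2-\varepsilon u(2\sigma-u)$ vanishes at $h_{j-1}$ and $h_j$, so the claim holds there too.

Let $F=\sum_\tau y_\tau(2\sigma-y_\tau)$ and $\Lambda=\sum_{\tau:y_\tau>0}e_\tau$. Lemma 3(3) gives

$$\Gamma^*\le\Gamma(y)+\varepsilon F-\Lambda. \tag{6}$$

*Step 2: Gain.* Let $A=\{\tau\ge1:y_\tau>0\}$, so that $y^A=y$. Call a period of $A$ *leading* if it is first in its block, and *inner* otherwise. Block $k$ starts at period $0$, so only blocks $j<k$ have a leading period.

Order $A$ with the leading periods first, followed by the inner periods in nonincreasing order of $\delta_\tau$. Proposition 1 gives

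$$\Gamma(y)\ge F-D,\qquad D=2\sum_{s\preceq\tau}\delta_\tau\min\{y_s,y_\tau\}. \tag{7}$$

By (5), the terms with $s$ leading contribute at most $2\sigma\sum_{j<k}h_j$ to $D$. This is at most $(k-1)\sigma^2$, because $1-\cos t\le2t/\pi$ on $[0,\pi/2]$ gives $h_j\le\sigma j/k$.

In the other terms, both periods are inner and $\delta_\tau=\min\{\delta_s,\delta_\tau\}$. Let $\ell_j(v)$ count the inner periods of block $j$ with $\delta_\tau>v$, so that $\int\ell_j\le d_j$. Twice the sum over $s\preceq\tau$ equals the sum over all ordered pairs plus the diagonal. These terms therefore contribute at most

$$\int_0^\infty\sum_{i,j}\min\{h_i,h_j\}\ell_i(v)\ell_j(v)\,dv+\sum_jh_jd_j\ \le\ \sum_jR_j\int_0^\infty\ell_j^2\,dv+\frac{\sigma^2}{2}.$$

Here we used $2\ell_i\ell_j\le\ell_i^2+\ell_j^2$ and $h_jd_j=(\theta_j^2-\theta_{j-1}^2)/2$.

By (3) and $\sum_{j=1}^k\sin^22j\alpha=(2k+1)/4$, we have $\sum_jd_j^2=(2k+1)\varepsilon\sigma^2$. Apply Lemma 6, and then Lemma 5 to the values $\bar z_\tau$ in each nonempty block. This yields

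$$\varepsilon D\le\Lambda+\varepsilon\sigma^2\Big(\frac{2k+1}{6}+\frac12+k-1\Big)=\Lambda+\frac{4k-1}{3}\,\varepsilon\sigma^2 .$$

Since $\tan t/t$ increases and $\alpha\le\pi/6$, we have $\varepsilon\le3/(2k+1)^2$. Moreover, $(2k+1)^2-3(4k-1)=4(k-1)^2\ge0$. Hence $\varepsilon D\le\Lambda+\sigma^2/3$. Combining this with (6) and (7) gives

$$\Gamma^*\le(1+\varepsilon)\Gamma(y)+\frac{\sigma^2}{3}=\frac{\Gamma(y)}{\cos^2\alpha}+\frac{\sigma^2}{3}. \tag{8}$$

*Step 3: Rounding.* Let $g(u)=\Gamma(u,0,\dots,0)$. For $u\le h_k=y_0$, Lemma 1(2) gives $g'(u)\ge2(\sigma-u)\ge0$. Therefore

$$W\ge g(h_k)\ge h_k(2\sigma-h_k)=\sigma^2\cos^2\alpha .$$

Lower the rate of the transition period of each block $j$ to $h_{j-1}$. The result is a nonincreasing $k$-level profile.

Period $0$ keeps the rate $h_k$ throughout. By Lemma 1(2), while a rate is being lowered and has value $u$, the corresponding partial derivative of $\Gamma$ is at most $g'(u)$. The ranges of $u$ for different blocks do not overlap, so the total loss is at most $\int_0^{h_k}g'\le W$. With (8),

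$$\Gamma_k\ge\Gamma(y)-W\ge\Gamma^*\cos^2\alpha-\tfrac13W-W.\qquad∎$$

**Proof of Theorem 2.** On block $j$, Lemma 3(2) gives $(\bar z_\tau-y_\tau)^2\le(\theta_{j-1}-y_\tau)^2=y_\tau^2-\psi(y_\tau)$. Hence Lemma 3(3) implies

$$\Gamma^*\le V(y)-\sum_\tau\psi(y_\tau). \tag{9}$$

*Part (1).* Put $P_\tau=2\bar z_\tau y_\tau-\psi(y_\tau)$. By Lemma 3(1), $P_\tau\ge0$ and $P_{\tau-1}-P_\tau\ge2\delta_\tau y_\tau$. Proposition 1 with $A=\{1,\dots,T-1\}$ in its natural order gives

$$V(y)\ge2\sigma\sum_\tau y_\tau-\sum_{\tau\ge1}\tau(P_{\tau-1}-P_\tau)\ge2\sigma\sum_\tau y_\tau-\sum_\tau P_\tau .$$

Concavity and $V(0)=0$ also give $V(y)\ge2\sum_\tau\bar z_\tau y_\tau$. Adding the two bounds yields

$$2V(y)\ge\sum_\tau\big[2\sigma y_\tau+\psi(y_\tau)\big]. \tag{10}$$

Let $\chi$ interpolate $u^2$ linearly between the levels. Then $\chi-\psi=\varepsilon(2\sigma u-\chi)$ on $[0,h_k]$, since both sides are linear between levels and agree at the levels by (3). Define

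$$\widetilde\Gamma=V(y)-\sum_\tau\chi(y_\tau),\qquad \widetilde F=\sum_\tau\big[2\sigma y_\tau-\chi(y_\tau)\big].$$

Now (9) reads $\Gamma^*\le\widetilde\Gamma+\varepsilon\widetilde F$, and (10) reads $2\widetilde\Gamma\ge(1-\varepsilon)\widetilde F$. Thus

$$\widetilde\Gamma\ge\frac{1-\varepsilon}{1+\varepsilon}\,\Gamma^*=\Gamma^*\cos2\alpha .$$

The profile $y$ is nonincreasing with at most $2k$ positive values, and $\Gamma(y)\ge\widetilde\Gamma$ because $\chi(u)\ge u^2$. This proves part (1).

If the fee may change within a period, split each transition period between the rates $h_j$ and $h_{j-1}$ so that its mean remains $y_\tau$. Backorders are unchanged, only $k$ fees are used, and the gain is exactly $\widetilde\Gamma$. This proves the remark after the theorem.

*Part (2).* Take $k=1$, so that $\psi=0$ and $h:=h_1=\sigma/2$. We omit trailing zeros and write $h^{(L)}$ for $L$ copies of $h$. Then $y=(h^{(L)},u)$ with $L\ge1$ and $0\le u<h$. Put $V_m=V(h^{(m)})$ and $\Delta=V(y)-V_L$. By (9), $\Gamma^*\le V_L+\Delta$. We distinguish two cases.

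(a) Suppose $L\ge2$. If $u>0$ and $a\le u$, delete period $1$ from $(h^{(L)},a)$. Summing the inequalities of Lemma 2 gives $z_{L-1}(h^{(L-1)},a)\ge z_L(h^{(L)},a)$. For every $a\le h$, we also have $z_{L-1}(h^{(L-1)},a)\ge z_{L-1}(y)\ge0$. Integrating over $a$ gives $\Delta\le V_L-V_{L-1}$.

Sort $\delta_1,\dots,\delta_{L-1}$ as $\delta_{(1)}\ge\dots\ge\delta_{(L-1)}$. Apply Proposition 1 to the periods of ranks $2,\dots,L-1$, in that order. Chebyshev's sum inequality and (5) give

$$V_{L-1}\ge2\sigma h(L-1)-2h\sum_{i=1}^{L-1}(i-1)\delta_{(i)}\ge2\sigma h(L-1)-\sigma h(L-2)=2Lh^2 .$$

Therefore $2\Gamma_1\ge2V_L-2Lh^2\ge2V_L-V_{L-1}\ge V_L+\Delta\ge\Gamma^*$.

(b) Suppose $L=1$. Concavity gives $V_1\ge2hz_0(h)\ge2h\sigma=4h^2$. If $\Delta\le V_1/2$, then $2\Gamma_1\ge2V_1-2h^2\ge\frac32V_1\ge\Gamma^*$.

Otherwise, let $t=u/h$. Lemma 1(2) gives $\Delta\le2uz_0(h)\le tV_1$, so $t>1/2$. It also gives $V(u,u)-V(u)\ge\Delta$, while concavity gives $V(u)\ge tV_1$. Hence

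$$\Gamma_1\ge V(u,u)-2u^2\ge\Big(t-\frac{t^2}{2}\Big)V_1+\Delta\ge\frac38V_1+\Delta\ge\frac{V_1+\Delta}{2}\ge\frac{\Gamma^*}{2}.\qquad∎$$

### B.4. Worst-case instances (Lemma 4, Theorem 3, Proposition 2)

**Proof of Lemma 4.** For $s\le T$, let $N_y(s)$ be the sum of the last $s$ entries of $y$. For $s>T$, set $N_y(s)=N_y(T)+2(s-T)$. The linear interpolation of $N:=N_x$ is convex, has slopes in $[0,2]$, and satisfies $N(0)=0$.

For small $\zeta>0$, let a random index $Z$ equal $s\in\{1,\dots,T\}$ with probability $\zeta^{1/s}$, and let $Z=\infty$ otherwise. Put $\kappa=N(Z)/Z$ if $Z$ is finite, and $\kappa=4$ otherwise. Let $K=\lceil n\kappa\rceil$ and $\beta=n\beta'$. For small $\zeta$ we have $\mathbb E\kappa>2$, so the instance is stable.

*Step 1: Large $n$.* With i.i.d. copies $(Z_i,\kappa_i)$, we claim that as $n\to\infty$,

$$\frac{b(ny)}{n}\ \to\ b_\zeta(y):=\mathbb E\max_{s\ge0}\Big(N_y(s)-\sum_{i=1}^s\kappa_i\Big)$$

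uniformly on $[0,2]^T$. For maxima over a bounded range of $s$, pointwise convergence follows from the $L^1$ law of large numbers.

For the remaining terms, choose $t>0$ small enough that $c=e^{2(e^t-1)}\,\mathbb Ee^{-t\kappa}<1$. Then $\mathbb E(S_{T-s}/n)^+\le c^s/t$ for every $n$, and the same bound holds for the limiting terms. These tails are summable, which proves pointwise convergence. The convergence is uniform because all the functions are 1-Lipschitz in each coordinate.

*Step 2: Violations are costly.* For $s\le T$, the event $Z_1=\dots=Z_s=s$ has probability $\zeta$ and gives $\sum_{i\le s}\kappa_i=N(s)$. Hence

$$b_\zeta(y)\ge\zeta\max_{s\le T}\big(N_y(s)-N(s)\big)^+ .$$

*Step 3: The profile $x$ is cheap.* We show $b_\zeta(x)=o(\zeta)$. Suppose $\sum_{i\le s}1/Z_i\le1$, and let $s'$ of these indices be finite. Apply Jensen's inequality with weight $1/Z_i$ at each finite $Z_i$ and the remaining weight at $0$. This gives

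$$N(s')\le\sum_{i\le s:\,Z_i<\infty}N(Z_i)/Z_i.$$

Since $N(s)\le N(s')+2(s-s')$, we obtain $N(s)\le\sum_{i\le s}\kappa_i$.

A positive term at $s$ therefore requires $\sum_{i\le s}1/Z_i>1$. Each such pattern has probability at most $\zeta^{\sum1/Z_i}=o(\zeta)$. So the terms with $s\le2T$ contribute $o(\zeta)$.

For $s>2T$, a positive term requires more than $s/2$ finite indices, because $N(s)\le2s$. These terms contribute at most

$$\sum_{s>2T}2s\cdot2^s(T\zeta^{1/T})^{s/2}=o(\zeta).$$

*Step 4: Limits.* Let $\zeta\to0$, and choose $\beta'$ so that $\beta'\zeta\to\infty$ and $\beta'b_\zeta(x)\to0$. Note that $b_\zeta(0)\le b_\zeta(x)$. For each $\zeta$, take $n$ sufficiently large in Step 1. Then $\Gamma(nx)/n^2\to r(x)$ and, uniformly in $y$,

$$\Gamma(ny)/n^2\le r(y)-\beta'\zeta\max_{s\le T}\big(N_y(s)-N(s)\big)^++o(1).$$

Maximizers over $Y$ have nonnegative gain, so all their limit points lie in $H(x)$. This proves the upper limit. Finally, revenue in one period is at most $n^2$, so $W\le n^2$. ∎

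**Proof of Theorem 3.** The lower bounds follow from Theorem 1. We reduce the upper bounds to a problem about inscribed polygons.

Let $\nu\ge0$ be continuous, concave, nondecreasing, and not identically zero on $[0,1]$. Consider the concave, nondecreasing, piecewise linear functions below $\nu$ that vanish at $0$, have nodes $0<u_1\le\dots\le u_k\le1$, and are constant after $u_k$. Let $a_k(\nu)$ be the supremum of their integrals. We claim

$$\gamma_k\le a_k(\nu)\Big/\int_0^1\nu. \tag{11}$$

Write $m_y(u)=\sum_\tau\min\{y_\tau,u\}$. Then $r(y)\le2\int_0^1m_y$, with equality if all $y_\tau\le1$. If $x$ is nonincreasing and $y\in H(x)$, taking $\tau=\#\{i:x_i>u\}$ gives

$$m_y(u)\le\tau u+\sum_{i\ge\tau}y_i\le\tau u+\sum_{i\ge\tau}x_i=m_x(u).$$

For an integer $M$, let $\nu_M(u)=\min\{\nu(u),Mu\}$ and $T=M^2$. Choose a nonincreasing $x\in[0,1]^T$ with $\#\{\tau:x_\tau>u\}=\lfloor M\nu_M'(u)\rfloor$ for almost every $u\in(0,1)$. Then $M\nu_M-1\le m_x\le M\nu$, so $r(x)/(2M)\to\int\nu$ as $M\to\infty$.

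Every $k$-level $y\in H(x)$ has $m_y\le M\nu$, and hence $r(y)\le2Ma_k(\nu)$. Apply Lemma 4 with $Y$ the set of $k$-level profiles. Its instances satisfy $\limsup W/\Gamma^*\le1/r(x)$, which tends to zero as $M\to\infty$. This proves (11). We use three choices of $\nu$.

(a) Let $k=1$ and $\nu(u)=1+u$. A node at $u$ gives area at most $(1+u)(1-u/2)\le9/8$. Since $\int\nu=3/2$, we get $\gamma_1\le3/4$.

(b) Let $k=2$ and $\nu(u)=\frac78+u+2\min\{u,\frac38\}$, so that $2\int\nu=127/32$. For given nodes, the area is largest when the function equals $\nu$ at both. Let $\mathcal L$ be twice the lost area. It is the sum of nonnegative contributions from the three terms of $\nu$, and the first two contribute $\frac78u_1+(1-u_2)^2$.

If $u_1\ge3/8$ or $u_2\le3/8$, this already gives $\mathcal L\ge21/64$. Otherwise,

$$\mathcal L=\tfrac78u_1+(1-u_2)^2+2\big(\tfrac38-u_1\big)\big(u_2-\tfrac38\big).$$

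This is affine in $u_1$. It equals $\frac{21}{64}+(u_2-\frac58)^2$ at $u_1=0$ and is at least $\frac{21}{64}$ at $u_1=\frac38$. Thus $\gamma_2\le1-\frac{21}{64}\cdot\frac{32}{127}=\frac{233}{254}$.

(c) For general $k$, let $\nu(u)=\sqrt{u(2-u)}$, so that $\int\nu=\pi/4$. This choice is suggested by the extremal role of ellipses in polygon approximation (Sas 1939). Reflect the region under an admissible function in the line $u=1$ and in the horizontal axis. The result is a convex polygon with at most $4k+2$ vertices inside a unit disk. Its area is at most that of the regular inscribed $(4k+2)$-gon, which is $(2k+1)\sin(\pi/(2k+1))$. Now apply (11). ∎

**Proof of Proposition 2.**

*Part (1).* Apply Lemma 4 with $T=2$, $x=(1,0)$, and $Y$ the set of constant profiles. Then $r(x)=1$, while $Y\cap H(x)=\{0\}$.

*Part (2).* Let $c=1-1/\sqrt2$ and $x=(1,\frac{c}{T-1},\dots,\frac{c}{T-1})$. Then $r(x)\to1+2c=3-\sqrt2$ as $T\to\infty$.

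Consider $y\in H(x)$ with rate $u$ in the first $L$ periods and zero afterwards. Then $(L-1)u\le c$.

- For $L=1$, we have $r(y)\le1$.
- For $L=2$, we have $r(y)\le2c(2-c)=1$.
- For $L\ge3$, we have $r(y)\le2Lu\le3c<1$.

Lemma 4 completes the proof. ∎
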